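# Log-Majorization Determines the Prediction Errors of Gaussian JEPA World Models up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A JEPA world model learns to predict its own representation while a regularizer holds that representation to a Gaussian target. We study this problem over all measurable encoders, for worlds with a Gaussian state distribution and additive Gaussian noise, assuming that the target is matched exactly. We characterize the attainable vectors of coordinatewise prediction errors up to one absolute constant, uniformly in the state dimension, the latent dimension and the noise level. Linear encoders are constrained by partial sums of the noise spectrum, whereas nonlinear encoders are constrained by partial products. The main step is a dimension-free construction that folds Gaussian space while preserving its measure exactly. It gives the optimal loss for every anisotropic target, up to the same constant.

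When the two dimensions agree, we draw three consequences. The best linear encoder is globally optimal if its coordinatewise losses do not increase along the noise spectrum, and it is not even locally optimal if they increase by a factor of six. In a family where learning the target at fixed trace gives linear encoders zero limiting regret, near-optimal nonlinear encoders misrank a quarter of random action pairs in the limit of large anisotropy. Finally, for fully actuated dynamics, a learned target selects the same linear planning metric for every Gaussian state distribution exactly when it is normalized by its determinant.

## 1 Introduction

A JEPA world model such as LeWorldModel (Maes et al., 2026) consists of an encoder $f$ and an action-conditioned predictor $p$. Training minimizes prediction error, and the SIGReg penalty (Balestriero and LeCun, 2025) pushes the representation toward a Gaussian target. To move from a state $x$ toward a goal $x_g$, the planner compares actions through
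$$J_z(a)=\|p(f(x),a)-f(x_g)\|^2, \tag{1}$$
or through a multistep version of this cost. The target therefore influences which action is chosen.

Kang et al. (2026) made this influence precise for linear encoders. An isotropic target induces the inverse state covariance as the planning metric. Their method, $\Lambda$Reg, learns an anisotropic target of fixed trace and bounded condition number, and it recovers the Euclidean task metric on an explicit family of worlds. They prove that this planning behavior survives small nonlinear perturbations. They also point out that their results do not say what unrestricted nonlinear training selects.

The difficulty is that a Gaussian measure has many nonlinear symmetries. Existing identifiability theorems for a prescribed Gaussian target exclude them when all state directions are almost equally predictable (Klindt et al., 2026; Zhang et al., 2026). Anisotropic targets are of most interest outside that regime. This leads to the question we study: given any noise spectrum and any Gaussian target, what can a nonlinear encoder achieve, and which targets make it preserve the geometry of the state?

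The answer is a multiplicative conservation law. An encoder can fold a predictable direction to make a noisy latent coordinate more predictable. The product of the two errors is then conserved up to a constant. We show that all such exchanges can be made simultaneously, at the cost of one absolute constant, and that no encoder does better.

Throughout, the state is Gaussian, the noise is additive and Gaussian, and the target is matched exactly. Under these assumptions the paper makes three contributions.

- We characterize the attainable prediction errors by log-majorization, up to an absolute constant, for all state and latent dimensions (Theorems 1 and 2). This determines the optimal loss for every Gaussian target to the same accuracy.
- For equal dimensions, we locate within a factor of six the amount of target anisotropy that makes a linear encoder optimal (Theorem 3).
- For equal dimensions, we show that the alignment guarantee of $\Lambda$Reg fails for unrestricted encoders (Theorem 4). For fully actuated dynamics, we classify the target families that give alignment for every Gaussian state distribution (Theorem 5).

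## 2 Related Work

**Identifiability of JEPAs.** Klindt et al. (2026) prove that LeJEPA recovers an isotropic Gaussian world up to rotation. Zhang et al. (2026) treat action-conditioned prediction with an isotropic target under spectral separation. In the notation below, their condition is $1-r_d>(1-r_1)^2$, which forces $r_d<2r_1$. Both proofs use Hermite expansions, as in the theory of slow feature analysis (Sprekeler et al., 2014), and need only the covariance of the representation. For $d=2$, that method cannot give a lower bound on the loss above $3r_1$, while linear encoders attain $r_1+r_2$. We show that the true order is $\sqrt{r_1r_2}$.

**Regularization and planning geometry.** Our setting and the family in Theorem 4 come from Kang et al. (2026). Mikulasch and Zenke (2026a,b) prove affine recovery for predictive objectives that maximize entropy. Hauri et al. (2026) combine a log-determinant regularizer with a displacement penalty to obtain commute-time geometry. The determinant of a Gaussian target fixes its entropy, so the sufficiency half of Theorem 5 is essentially an instance of the mechanism of Mikulasch and Zenke. The new part of that theorem is necessity.

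**Majorization and analog coding.** Partial sums and partial products appear in the Schur–Horn and Weyl–Horn theorems (Marshall et al., 2011). The same contrast separates linear from decision-feedback transceivers (Palomar and Jiang, 2007). Our lower bound adapts the classical comparison of rate–distortion with channel information (Goblick, 1965). Trading precision between coordinates along a folded curve goes back to Shannon (1949); see also Hekland et al. (2009). We are not aware of an earlier folding construction with an exactly Gaussian output and dimension-free bounds for every coordinate.

## 3 Analysis: Nonlinear Encoders and Prediction Error

We first characterize the attainable errors, then describe the construction behind the characterization, and finally compute the optimal loss. Appendices A–C contain the proofs.

### 3.1 Training model

Training tuples $(x,a,x')$, with states in $\mathbb R^d$, satisfy
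$$x'=F(x,a)+\xi,\qquad x\sim\mathcal N(0,\Sigma),\quad x'\sim\mathcal N(0,\Sigma),\quad \xi\sim\mathcal N(0,W). \tag{2}$$
Here $\xi$ is independent of $(x,a)$, and $0\prec W\prec\Sigma$. The measurable map $F$ and the behavior policy are otherwise arbitrary. An injective measurable observation map can be absorbed into the encoder.

Choose a matrix $T$ with
$$T\Sigma T^\top=I,\qquad TWT^\top=\operatorname{diag}(r_1,\dots,r_d),\qquad 0<r_1\le\dots\le r_d<1.$$
We call $r$ the *noise spectrum* and set $r_i=1$ for $i>d$. Write $X=Tx'$ for the whitened next state and $V=TF(x,a)$ for its predictable part.

A *target* is a matrix $\Lambda=\operatorname{diag}(v_1,\dots,v_D)\succ0$. A *model* with this target is a pair of measurable maps $(f,p)$ with $f(x)\sim\mathcal N(0,\Lambda)$. Its normalized errors and its loss are
$$\varepsilon_j(f,p)=\frac{1}{v_j}\,\mathbb E\big(p_j(f(x),a)-f_j(x')\big)^2,\qquad \mathcal L(f,p)=\sum_{j=1}^Dv_j\,\varepsilon_j(f,p).$$
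Let $\mathcal L^*(\Lambda)$ be the infimum of the loss over models with target $\Lambda$.

### 3.2 The errors attainable by a Gaussian representation

For $\varepsilon\in(0,\infty)^D$, let $\varepsilon_{(1)}\le\dots\le\varepsilon_{(D)}$ be its sorted entries. If $D=d$ and the encoder is linear, Schur's theorem gives $\sum_{j\le k}\varepsilon_{(j)}\ge\sum_{j\le k}r_j$ for every $k$. The nonlinear counterpart is
$$\prod_{j=1}^k\varepsilon_{(j)}\ \ge\ \prod_{j=1}^kr_j\qquad(k=1,\dots,D). \tag{3}$$
Equivalently, $1/\varepsilon$ is weakly log-majorized by $(1/r_1,\dots,1/r_D)$.

**Theorem 1 (Attainable prediction errors).** *Let $C=10^{14}$. For all $d,D\ge1$, every world (2) and every target $\Lambda$, the following hold.*

1. *The error vector of every model satisfies (3).*
2. *If $\varepsilon$ satisfies (3), some model has $\varepsilon_j(f,p)\le C\varepsilon_j$ for all $j$. When $D=d$, its encoder can be taken to be a smooth diffeomorphism.*

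We have not optimized $C$. It cannot be replaced by $1$: under spectral separation, the optimal isotropic loss is $\sum_i r_i$ (Zhang et al., 2026), which exceeds the value allowed by (3) unless all $r_i$ are equal.

### 3.3 Folding Gaussian space

Part 1 has a short information-theoretic proof. Part 2 rests on the following statement about the standard Gaussian measure $\gamma_n$, which involves no dynamics.

**Theorem 2 (Dimension-free Gaussian folding).** *Let $0<r_1\le\dots\le r_n$ and $0<\varepsilon_1\le\dots\le\varepsilon_n$ satisfy $\prod_{j\le k}\varepsilon_j\ge\prod_{j\le k}r_j$ for all $k\le n$. There is a locally Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ that preserves $\gamma_n$ and satisfies*
$$\sum_{i=1}^n r_i\int(\partial_ig_j)^2\,d\gamma_n\ \le\ 7\cdot10^{13}\,\varepsilon_j\qquad(j=1,\dots,n).$$

To see the mechanism, suppose that one coordinate can be predicted to $2k$ digits and another to none. Move the leading $k$ digits of the first coordinate to the front of the second. Both can now be predicted to $k$ digits.

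Three obstacles separate this picture from a proof. Digit extraction is discontinuous. Converting a uniform variable into a Gaussian by its quantile function costs infinite Dirichlet energy. Finally, composing many two-coordinate moves multiplies their constants.

We handle the first two by sending each predictable coordinate along a tour of an infinite weighted graph. The tour produces one finished output together with several rounded values, and noisier coordinates fill the gaps between those values. For the third obstacle, we schedule the transfers so that each coordinate pays the overhead of at most one.

### 3.4 The optimal loss for a given target

Order the target so that $v_1\ge\dots\ge v_D$. Let $\widehat S$ be the least concave majorant of $S_k=\sum_{j\le k}\log(v_jr_j)$ on $\{0,\dots,D\}$, and put
$$\omega_j=\exp(\widehat S_j-\widehat S_{j-1}),\qquad \Psi(\Lambda)=\sum_{j=1}^D\omega_j .$$
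Thus $\omega$ is obtained from $(v_jr_j)$ by pooling increasing stretches into their geometric means until the sequence is nonincreasing.

**Corollary 1 (Optimal loss).** *For every world (2) and every target,*
$$\Psi(\Lambda)\le\mathcal L^*(\Lambda)\le C\,\Psi(\Lambda).$$

For the isotropic target, $\Psi(I_D)=D(r_1\cdots r_D)^{1/D}$. When $D=d$, nonlinear training therefore replaces the arithmetic mean of the noise spectrum by its geometric mean, up to the factor $C$.

The formula also covers wide models. Let $D>d$, fix $\Sigma$, and take $W=\eta W_0$. As $\eta\downarrow0$, the optimal loss has order $\eta^{d/D}$. The same order holds over all targets of trace $D$ whose condition number is at most a fixed bound.

Changing the shape of the marginals does not change this picture.

**Corollary 2 (Other product targets).** *Replace $\mathcal N(0,\Lambda)$ by a product of centered log-concave laws with variances $v_1,\dots,v_D$. In every world (2), the optimal loss then lies between $\Psi(\Lambda)/35$ and $3C\,\Psi(\Lambda)$.*

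## 4 Choosing the Target

In this section $D=d\ge2$. We measure planning quality by action ranking, following the diagnostic of Kang et al. (2026). Draw a state $x$ and a goal $x_g$ independently from $\mathcal N(0,\Sigma)$. Given $x$, draw two independent actions from the behavior policy. A task metric $Q\succ0$ defines the cost
$$J_Q(a)=(F(x,a)-x_g)^\top Q\,(F(x,a)-x_g),$$
which differs from the expected terminal cost by a constant. Let $\operatorname{Err}_Q(f,p)$ be the probability that $J_Q$ strictly prefers one action and the latent cost (1) does not strictly prefer the same one. Appendix D contains the proofs.

### 4.1 Fixed targets

With $v_1\ge\dots\ge v_d$, a best linear encoder is $\Lambda^{1/2}T$, and its loss in coordinate $j$ is $v_jr_j$. Define the *mismatch*
$$\chi=\max_{i<j}\frac{v_jr_j}{v_ir_i}.$$

**Theorem 3 (When linear encoders are optimal).** *Consider a world (2) with $D=d\ge2$.*

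1. *If $\chi\le1$, then $\mathcal L^*(\Lambda)=\sum_jv_jr_j$, and the infimum is attained. Every minimizer satisfies $f(x)=Ax$ and $p(f(x),a)=AF(x,a)$ almost surely, for an invertible matrix $A$.*
2. *If $\chi\ge6$, no linear encoder is optimal. There are models with target $\Lambda$ and loss below $\sum_j v_jr_j$ whose encoders are smooth diffeomorphisms arbitrarily $C^1$-close to $\Lambda^{1/2}T$.*

Anisotropy thus has a role that a linear analysis cannot detect: it removes the incentive to fold. Every world (2) has targets that identify its state linearly. Every target that does so has condition number greater than $r_d/(6r_1)$.

### 4.2 Targets learned at fixed trace

$\Lambda$Reg optimizes the target over
$$\mathcal T_{d,\kappa}=\{\Lambda:\operatorname{tr}\Lambda=d,\ \operatorname{cond}\Lambda\le\kappa\}.$$
We consider the two-level family of Kang et al. (2026) with two directions of large variance. Fix $\alpha_0\in(0,1)$ and an orthogonal projection $P$ of rank two. For $c>1$, let
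$$\begin{gathered}\Sigma=s[I+(c-1)P],\qquad s=\frac{d}{d+2c-2},\qquad W=\eta I,\qquad 0<\eta<\alpha_0^2s,\\ F(x,a)=(\alpha_0^2I-\eta\Sigma^{-1})^{1/2}x+a,\qquad a\sim\mathcal N(0,(1-\alpha_0^2)\Sigma),\end{gathered} \tag{4}$$
with $a$ independent of $x$. They prove that, with $\kappa=c$ and linear encoders, training selects the Euclidean metric as $\eta\downarrow0$.

**Theorem 4 (Failure of fixed-trace alignment).** *Fix $D=d\ge3$ and $\alpha_0$. For every $\delta>0$ there are $c_0,\delta'>0$ with the following property. In every world (4) with $c\ge c_0$, every model with target in $\mathcal T_{d,c}$ and loss at most $(1+\delta')\inf_{\Lambda\in\mathcal T_{d,c}}\mathcal L^*(\Lambda)$ satisfies*
$$\big|\operatorname{Err}_I(f,p)-\tfrac14\big|\le\delta .$$

Training does better by placing almost the entire trace on one predictable direction. The other predictable direction can then be folded to reduce the errors of the remaining coordinates. As $c\to\infty$, this improves on the aligned solution by a factor tending to $d/2$. The planner loses one of the two directions that dominate the task, however small the noise is.

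### 4.3 Target families that align planning

We now ask which families avoid this failure. Fix $W\succ0$ and fully actuated dynamics $F(x,a)=F_0(x)+a$. Every $\Sigma\succ W$ occurs in (2) under some behavior policy: take $a+F_0(x)$ to be $\mathcal N(0,\Sigma-W)$ and independent of $x$.

Let $\mathcal T$ be a nonempty set of targets that is closed under permuting diagonal entries. Call $\mathcal T$ *$Q$-aligned* if, in every world (2) with these dynamics, joint minimization over $\Lambda\in\mathcal T$ and $(f,p)$ has a minimizer with $f(x)=Ax$ and $A^\top A\propto Q$.

**Theorem 5 (Classification of aligned families).** *In this setting, $\mathcal T$ is $Q$-aligned if and only if $Q\propto W^{-1}$ and, for some $\tau>0$,*
$$\{\Lambda:\det\Lambda=\tau\}\ \subseteq\ \mathcal T\ \subseteq\ \{\Lambda:\det\Lambda\ge\tau\}. \tag{5}$$
*Moreover, under (5), in every world (2), every joint minimizer satisfies $f(x)=Ax$ and $p(f(x),a)=AF(x,a)$ almost surely, with $A^\top A\propto W^{-1}$. In particular, $\operatorname{Err}_{W^{-1}}(f,p)=0$.*

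In the family (4), the noise is isotropic and $(x,a)$ has full support. Continuous minimizers under (5) therefore satisfy these identities everywhere. Their rollouts are exact conditional means, so their Euclidean planning regret is zero at every horizon and every admissible noise level.

### 4.4 Scope of the analysis

Our constructions preserve the law of the representation. They therefore leave unchanged any penalty that depends only on that law, including expected finite-batch SIGReg. For example, the linear optimum of the isotropic penalized objective has feature covariance tending to a multiple of $I$ as the noise vanishes (Kang et al., 2026, Proposition 1). In a stationary world with $r_d>6r_1$, Theorem 3 then gives a smooth encoder with a strictly smaller penalized objective at all sufficiently small noise levels.

The lower bounds and the descriptions of minimizers do require exact matching, and we do not claim them at finite regularization weight. When $D\ne d$, the encoders in Theorem 1 are only guaranteed to be measurable. Theorem 3 does not decide the range $1<\chi<6$. All results concern population objectives and do not address the dynamics of training.

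## 5 Conclusion

In Gaussian worlds with an exactly matched target, log-majorization describes the prediction errors of nonlinear encoders up to an absolute constant. With equal state and latent dimensions, a target that is much flatter than the inverse noise spectrum makes linear encoders suboptimal. Learning the target at fixed trace can reward folding and remove a dominant task direction from the planning cost. For fully actuated dynamics, normalizing the determinant is the only way for a learned target to select one linear metric for all Gaussian state distributions, and that metric is the inverse noise covariance.

## References

- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
- S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27, 1999.
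- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calculus of Variations and PDE* 16, 2003.
- T. J. Goblick. Theoretical limitations on the transmission of data from analog sources. *IEEE Transactions on Information Theory* 11, 1965.
- M. Hauri, P. Buttaroni, F. A. Mikulasch and F. Zenke. Learning commute-time-preserving world models for planning. arXiv:2610.01373, 2026.
- F. Hekland, P. A. Floor and T. A. Ramstad. Shannon–Kotel'nikov mappings in joint source-channel coding. *IEEE Transactions on Communications* 57, 2009.
- M. Kang, Y. Oh, S. Kim and J. Lee. Anisotropic representations improve planning in JEPA world models. arXiv:2609.37441, 2026.
- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- L. Maes et al. LeWorldModel. Preprint, 2026.
- A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
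- F. A. Mikulasch and F. Zenke. Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517, 2026a.
- F. A. Mikulasch and F. Zenke. Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789, 2026b.
- D. P. Palomar and Y. Jiang. MIMO transceiver design via majorization theory. *Foundations and Trends in Communications and Information Theory* 3, 2007.
- L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139, 2009.
- C. E. Shannon. Communication in the presence of noise. *Proceedings of the IRE* 37, 1949.
- H. Sprekeler, T. Zito and L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. *Journal of Machine Learning Research* 15, 2014.
- X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

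# Appendix

## A Technical Preliminaries and the Lower Bound

Dividing characteristic functions in (2) shows that $V\sim\mathcal N(0,I-\operatorname{diag}r)$. Given $(x,a)$, the law of $X$ is $\mathcal N(V,\operatorname{diag}r)$. Hence, for any model, the standardized representation $Z=\Lambda^{-1/2}f(x')$ satisfies
$$\varepsilon_j(f,p)\ge\mathbb E\operatorname{Var}(Z_j\mid V), \tag{6}$$
with equality exactly when $p_j(f(x),a)=\mathbb E[f_j(x')\mid x,a]$ almost surely. Equality is attainable whenever $f$ has a measurable inverse off a null set.

For $\theta\in(0,1]^d$, let $Y^\theta$ be a standard Gaussian vector such that the pairs $(X_i,Y_i^\theta)$ are independent and jointly Gaussian with correlations $\sqrt{1-\theta_i}$. We may take $Y^r$ to be a coordinatewise rescaling of $V$. Let $(h_\alpha)$ be the orthonormal Hermite basis of $L^2(\gamma_d)$. For a square-integrable vector $Z=\sum_\alpha b_\alpha h_\alpha(X)$, Mehler's formula gives
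$$E_Z(\theta):=\mathbb E\operatorname{Cov}(Z\mid Y^\theta)=\sum_\alpha\mu_\alpha(\theta)\,b_\alpha b_\alpha^\top,\qquad \mu_\alpha(\theta)=1-\prod_{i=1}^d(1-\theta_i)^{\alpha_i}, \tag{7}$$
where $0^0=1$.

**Lemma 1 (Determinant bound).** *If $Z$ is a function of $X$ with law $\gamma_k$, then $\det E_Z(r)\ge r_1\cdots r_k$. If $k=d$ and equality holds, then $Z=OX$ almost surely for an orthogonal matrix $O$.*

*Proof.* Gaussians maximize entropy at fixed covariance. Applying this to $Z-\mathbb E[Z\mid Y^\theta]$ and then using data processing gives
$$-\tfrac12\log\det E_Z(\theta)\le I(Z;Y^\theta)\le I(X;Y^\theta)=-\tfrac12\sum_{i=1}^d\log\theta_i. \tag{8}$$
Take $t=1/r_k\ge1$ and $\theta_i=\min\{1,tr_i\}$. Then $\prod_{i\le d}\theta_i=t^kr_1\cdots r_k$. This also holds when $k>d$, in which case $t=1$.

The function $u\mapsto\prod_i(1-ur_i)_+^{\alpha_i}$ is convex on $[0,\infty)$, since it is a product of nonnegative, nonincreasing convex functions. It equals $1$ at $0$, so $\mu_\alpha(\theta)\le t\mu_\alpha(r)$. By (7), $E_Z(\theta)\preceq tE_Z(r)$. Together with (8), this gives
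$$t^kr_1\cdots r_k\le\det E_Z(\theta)\le t^k\det E_Z(r).$$

If $k=d$, then $t>1$, and equality forces $E_Z(\theta)=tE_Z(r)$. For $|\alpha|\ge2$, the convexity above is strict on $[0,t]$, so $\mu_\alpha(\theta)<t\mu_\alpha(r)$ and $b_\alpha=0$. Thus $Z$ is linear in $X$. Its covariance is $I$, so the linear map is orthogonal. ∎

*Proof of Theorem 1, part 1.* Apply Lemma 1 to the $k$ coordinates of $Z$ with the smallest errors. Hadamard's inequality and (6) bound the determinant by the product of those errors. ∎

We also record the equality case. Suppose that $D=d$ and $\prod_j\varepsilon_j(f,p)=\prod_jr_j$. Then equality holds in Lemma 1, in Hadamard's inequality and in (6). Consequently, for an invertible $A$,
$$f(x)=Ax,\qquad p(f(x),a)=AF(x,a)\quad\text{a.s.},\qquad AWA^\top=\operatorname{diag}\big(v_j\varepsilon_j(f,p)\big). \tag{9}$$

## B The Folding Construction

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We build the map with logistic marginals and convert them to Gaussians at the end. Put
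$$\sigma(t)=\frac1{1+e^{-t}},\qquad \ell=\sigma'=\sigma(1-\sigma).$$
The function $\log\ell$ is $1$-Lipschitz, and $\frac14e^{-|t|}\le\ell(t)\le e^{-|t|}$.

The function $\iota=\varphi\circ\Phi^{-1}$ satisfies
$$u(1-u)\le\iota(u)\le3^{1/4}u^{3/4}\qquad(0<u<1). \tag{10}$$
For the lower bound, $\iota''=-1/\iota<-2$, so $\iota(u)-u(1-u)$ is concave and vanishes at both endpoints. For the upper bound, apply Hölder's inequality to $\iota(u)=-\int_{-\infty}^{\Phi^{-1}(u)}y\,d\gamma_1(y)$.

By (10), $\Phi^{-1}\circ\sigma$ is $1$-Lipschitz. The Mills-ratio bound $\varphi(y)/\Phi(-|y|)\le1+|y|$ gives $(\sigma^{-1}\circ\Phi)'(y)\le2(1+|y|)$. Hence
$$\|(\sigma^{-1}\circ\Phi)'\|_{L^2(\gamma_1)}\le4. \tag{11}$$

### B.1 Filling in a rounded variable

For an integer $m\ge1$, let $\pi_m(w)=\sigma(w+1/m)-\sigma(w)$. For $t\in\mathbb R$, let $\Pi_m(t)$ be the law on $t+m^{-1}\mathbb Z$ with weights $\pi_m$. It is the law of a logistic variable rounded down to that lattice. Define
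$$G_m(w,y)=\sigma^{-1}\big(\sigma(w)+\sigma(y)\pi_m(w)\big).$$
This is a version of the distributional transform (Rüschendorf, 2009). Its formula does not involve the offset $t$.

**Lemma 2 (Merging).** *If $w\sim\Pi_m(t)$ and $y$ is an independent logistic variable, then $G_m(w,y)$ is logistic, for every $t$. Moreover, everywhere on $\mathbb R^2$,*
$$0\le\partial_wG_m\le1,\qquad 0\le\partial_yG_m\le\frac1{2m}.$$

*Proof.* The intervals $[\sigma(w),\sigma(w+1/m))$, for $w\in t+m^{-1}\mathbb Z$, partition $(0,1)$. The variable $w$ selects one with probability equal to its length, and $\sigma(y)$ selects a uniform point in it. Thus $\sigma(G_m)$ is uniform.

Differentiating in $w$ gives
$$\ell(G_m)\,\partial_wG_m=(1-\sigma(y))\,\ell(w)+\sigma(y)\,\ell(w+1/m).$$
The right side is at most $\ell(G_m)$, by concavity of $u\mapsto u(1-u)$. Since $G_m\in[w,w+1/m]$ and $\log\ell$ is $1$-Lipschitz,
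$$\frac{\pi_m(w)}{\ell(G_m)}\le\int_w^{w+1/m}e^{|u-G_m|}\,du\le e^{1/m}-1\le\frac2m.$$
Finally, $\partial_yG_m=\ell(y)\pi_m(w)/\ell(G_m)$ and $\ell\le\frac14$. ∎

### B.2 Extracting rounded variables along a tour

**Lemma 3 (Splitting).** *Let $q\ge0$, and let $m_1,\dots,m_q$ be positive integers. There is a locally Lipschitz curve $(t,w_1,\dots,w_q):\mathbb R\to\mathbb R^{q+1}$ with the following properties under $\gamma_1$.*

1. *The coordinate $t$ is logistic.*
2. *Given $t$, the $w_i$ are independent, with laws $\frac12\Pi_{m_i}(t)+\frac12\Pi_{m_i}(-t)$.*
3. *The derivative of each coordinate has $L^2(\gamma_1)$ norm at most $4000\prod_{i=1}^q(1000\,m_i)$.*

*Proof.* Put $N=q+1$ and $B=\prod_i(2m_i)$.

*1. A weighted graph.* Let
$$\mathcal G=\big\{(t,w)\in\mathbb R^N:\ w_i\in(t+m_i^{-1}\mathbb Z)\cup(-t+m_i^{-1}\mathbb Z)\text{ for every }i\big\}.$$
This is a locally finite union of lines with directions $(1,\pm1,\dots,\pm1)$. Measure length along these lines by $|dt|$, so that every coordinate changes at unit rate. The law $\nu$ specified by properties 1 and 2 has density
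$$\rho(t,w)=\ell(t)\prod_{i=1}^q\tfrac12\pi_{m_i}(w_i)$$
with respect to length. The set $\mathcal G$ contains $\mathbb Z^N$ and is invariant under integer translations. Its length in each unit lattice cube is $B$, because almost every $t$-slice of the cube meets it in $B$ points.

*2. Connectivity.* We claim that $\mathcal G\cap[0,1]^N$ is connected. For each $i$, the condition on $(t,w_i)$ describes a diagonal grid in the unit square. From any point of this grid, we can decrease $t$ to $0$ along the grid, reflecting at $w_i=0$ and $w_i=1$. We arrive at a point $(0,j/m_i)$. Now increase $t$, descend to $(j/m_i,0)$, and zigzag between heights $0$ and $1/(2m_i)$ until reaching $(1,0)$. Both legs are parametrized by $t$, so they can be run for all $i$ simultaneously. This joins every point to $(1,0,\dots,0)$ and proves the claim.

For a closed unit lattice cube $K$, let $n(K)$ be its $\ell^1$ distance from the origin, which is an integer. For $k\ge0$, let $\mathcal G_k$ be the part of $\mathcal G$ in the cubes with $n(K)\le k$, and put $\mathcal G_{-1}=\varnothing$. Each of these cubes is joined to the origin by a chain of adjacent ones, and adjacent cubes share a lattice point. Thus $\mathcal G_k$ is a finite connected graph containing the origin.

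*3. Length, density and tail bounds.* We have $\sum_Ke^{-n(K)/10}=(2/(1-e^{-1/10}))^N\le22^N$. The length of $\mathcal G_k$ therefore satisfies
$$|\mathcal G_k|\le22^Ne^{k/10}B. \tag{12}$$
On $\mathcal G_k$ we have $\|(t,w)\|_1\le k+N$. Since $\pi_m(w)\ge e^{-|w|-1}/(4m)$ and $4e^2<30$,
$$\rho\ge\lambda_k:=30^{-N}e^{-k}/B\qquad\text{on }\mathcal G_k. \tag{13}$$
A logistic variable $y$ satisfies $\mathbb Ee^{0.9|y|}\le20$. Given $t$, the $w_i$ are independent, and each can be coupled to lie within distance $1$ of a logistic variable. Hence
$$\int e^{0.9\|(t,w)\|_1}\,d\nu\le(20e^{0.9})^N\le50^N.$$
Every point of $\mathcal G\setminus\mathcal G_{k-1}$ has $\ell^1$ norm at least $k$, so
$$\nu(\mathcal G\setminus\mathcal G_{k-1})\le50^Ne^{-0.9k}. \tag{14}$$

*4. Decomposition into layers.* Define
$$\rho_k=\begin{cases}\lambda_k-\lambda_{k+1}&\text{on }\mathcal G_{k-1},\\ \rho-\lambda_{k+1}&\text{on }\mathcal G_k\setminus\mathcal G_{k-1},\\ 0&\text{elsewhere.}\end{cases}$$
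Then $\sum_{k\ge0}\rho_k=\rho$ by telescoping, and $\rho_k\ge\lambda_k/2$ on $\mathcal G_k$ by (13). Let $u_k=\sum_{l\ge k}\int_{\mathcal G}\rho_l$, so that $u_0=1$. By (12)–(14),
$$u_k=\lambda_k|\mathcal G_{k-1}|+\nu(\mathcal G\setminus\mathcal G_{k-1})\le51^Ne^{-0.9k}. \tag{15}$$

*5. The tour.* Doubling every edge of $\mathcal G_k$ makes it Eulerian. There is thus a closed walk from the origin that traverses each edge exactly twice. Run this walk at speed $2/\rho_k$. Its occupation measure has density $\rho_k$, and its duration is $u_k-u_{k+1}$. Assign it to the time interval $[u_{k+1},u_k]$.

These loops join to form a locally Lipschitz curve $\Gamma:(0,1]\to\mathcal G$ that sends Lebesgue measure to $\nu$. Each coordinate $\Gamma_i$ satisfies
$$\int_{u_{k+1}}^{u_k}\Gamma_i'(u)^2\,du=2\int_{\mathcal G_k}\frac2{\rho_k}\le\frac{8|\mathcal G_k|}{\lambda_k}\le8B^2\,660^Ne^{1.1k}.$$
The curve $\Gamma\circ\Phi$ has properties 1 and 2. Using (10), (15) and $51^{3/2}<365$, we obtain
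$$\int\big((\Gamma_i\circ\Phi)'\big)^2d\gamma_1=\int_0^1\Gamma_i'(u)^2\,\iota(u)^2\,du\le8\sqrt3\,B^2(660\cdot365)^N\sum_{k\ge0}e^{-k/4}\le64B^2\,500^{2N}.$$
The square root of the right side is $4000\prod_i(1000\,m_i)$. ∎

### B.3 Proof of Theorem 2

For a locally Lipschitz function $h$ on $\mathbb R^n$, define the seminorm
$$\|h\|_r=\Big(\sum_ir_i\int(\partial_ih)^2\,d\gamma_n\Big)^{1/2}.$$

*1. Scheduling transfers.* Put $\beta_i=\frac12\log(\varepsilon_i/r_i)$. By hypothesis, every partial sum $\sum_{i\le k}\beta_i$ is nonnegative. Call $i$ a *donor*, with supply $\beta_i$, if $\beta_i\ge0$. Otherwise call it a *receiver*, with demand $-\beta_i$.

Process the receivers in increasing order. While receiver $j$ has unmet demand, take the first donor $i$ with positive remaining supply. Transfer the smaller of the two remaining amounts, and call it $b_{ij}$. The partial-sum condition at $k=j$ ensures that such a donor exists and that $i<j$.

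Call a transfer *closing* if it exhausts its donor. Each donor has at most one closing transfer. A nonclosing transfer completes its receiver, so each receiver has at most one nonclosing transfer.

*2. Rounding.* Set
$$m_{ij}=\begin{cases}\lfloor e^{b_{ij}}\rfloor&\text{for a closing transfer},\\ \lfloor e^{b_{ij}}/1000\rfloor&\text{for a nonclosing transfer},\end{cases}$$
and discard the transfers with $m_{ij}=0$. Since $y/2\le\lfloor y\rfloor\le y$ for $y\ge1$, there are three cases.

- A closing transfer has $1000\,m_{ij}\le1000\,e^{b_{ij}}$ and $2m_{ij}\ge e^{b_{ij}}$.
- A retained nonclosing transfer has $1000\,m_{ij}\le e^{b_{ij}}$ and $2m_{ij}\ge e^{b_{ij}}/1000$.
- A discarded transfer is nonclosing and has $1\le e^{b_{ij}}<1000$.

Taking products over retained transfers, every donor $i$ and every receiver $j$ therefore satisfy
$$\prod_{j'}(1000\,m_{ij'})\le1000\,e^{\beta_i},\qquad \prod_{i'}(2m_{i'j})\ge\frac{e^{-\beta_j}}{1000}. \tag{16}$$

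*3. The map.* Let $(x_1,\dots,x_n)$ denote the input. For each donor $i$, apply Lemma 3 to $x_i$ with the integers $m_{ij}$ of its retained transfers. Call the resulting coordinates $y_i$ and $w_{ij}$.

For each receiver $j$, let $i_1,\dots,i_q$ be the donors of its retained transfers. Define
$$y_j^{(0)}=\sigma^{-1}(\Phi(x_j)),\qquad y_j^{(l)}=G_{m_{i_lj}}\big(w_{i_lj},\,y_j^{(l-1)}\big),\qquad y_j=y_j^{(q)}.$$
Finally, put $g_j=\Phi^{-1}(\sigma(y_j))$ for every index $j$. The map $g$ is locally Lipschitz.

*4. The law.* Under $\gamma_n$, the donor outputs $y_i$ are independent logistic variables. Condition on all of them. The variables $w_{ij}$ and the receiver inputs are then mutually independent, and each $w_{ij}$ has a law that is a mixture of two laws $\Pi_{m_{ij}}(\cdot)$.

By Lemma 2 and induction on $l$, each receiver output is conditionally logistic. Different receivers use disjoint variables, so their outputs are conditionally independent. Thus $y_1,\dots,y_n$ are independent logistic variables, and $g$ preserves $\gamma_n$.

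*5. The energies.* For a donor $i$, Lemma 3 and (16) give
$$\|y_i\|_r,\ \|w_{ij}\|_r\le4\cdot10^6\sqrt{r_i}\,e^{\beta_i}=4\cdot10^6\sqrt{\varepsilon_i}.$$
For a receiver $j$, Lemma 2 and the chain rule give
$$\|y_j^{(l)}\|_r\le\|w_{i_lj}\|_r+\frac{\|y_j^{(l-1)}\|_r}{2m_{i_lj}}.$$
Each of its donors precedes it, so $\varepsilon_{i_l}\le\varepsilon_j$. Each factor $1/(2m_{i_lj})$ is at most $1/2$. Summing a geometric series and using (11) and (16), we get
$$\|y_j\|_r\le8\cdot10^6\sqrt{\varepsilon_j}+4\sqrt{r_j}\cdot1000\,e^{\beta_j}=8.004\cdot10^6\sqrt{\varepsilon_j}.$$
Since $\Phi^{-1}\circ\sigma$ is $1$-Lipschitz, $\|g_j\|_r^2\le7\cdot10^{13}\varepsilon_j$ for every $j$. ∎

## C From Folding Maps to World Models

### C.1 Proof of Theorem 1, part 2

The map $g$ need not be injective, whereas the predictor sees the current state only through the encoder. The next lemma restores injectivity at arbitrarily small cost. If $D>d$, let $X_{d+1},\dots,X_D$ be auxiliary independent standard Gaussians, independent of the training tuple. We continue to write $X=(X_1,\dots,X_d)$.

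We use two standard facts.

- Atomless Borel measures of equal finite mass on Euclidean spaces are isomorphic modulo null sets.
- For $d\ge2$, every Borel map of $(0,1)^d$ that preserves Lebesgue measure is an $L^2$ limit of smooth measure-preserving diffeomorphisms of $(0,1)^d$ (Brenier and Gangbo, 2003).

**Lemma 4 (Realization).** *Let $g$ be a Borel map preserving $\gamma_D$, and let $Z=g(X_1,\dots,X_D)$. For every target and every $\delta>0$, some model satisfies $\varepsilon_j(f,p)\le\mathbb E\operatorname{Var}(Z_j\mid V)+\delta$ for all $j$. If $D=d\ge2$, its encoder can be a smooth diffeomorphism.*

*Proof.* We first construct maps $g^{(n)}$ from $\gamma_d$ to $\gamma_D$, invertible modulo null sets, such that $(X,g^{(n)}(X))$ converges in law to $(X,Z)$.

Partition $\mathbb R^d$ and $\mathbb R^D$ into cubes $A_i$ and $B_j$ of side $1/n$. Split them into Borel sets $A_{ij}\subseteq A_i$ and $B_{ij}\subseteq B_j$, both of Gaussian measure $\Pr(X\in A_i,Z\in B_j)$. Map each $A_{ij}$ onto $B_{ij}$ by a measure isomorphism. The resulting pair assigns the same mass as $(X,Z)$ to every $A_i\times B_j$, which proves convergence.

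If $D=d\ge2$, use instead the Brenier–Gangbo theorem, conjugated by the coordinatewise map $\Phi$. This gives smooth diffeomorphisms that preserve $\gamma_d$ and converge to $g$ in probability.

Next choose bounded continuous functions $\psi_j$ with
$$\mathbb E(Z_j-\psi_j(V))^2<\mathbb E\operatorname{Var}(Z_j\mid V)+\delta.$$
The function $\bar\psi_j(X)=\mathbb E[\psi_j(V)\mid X]$ is bounded and continuous, and
$$\mathbb E\big(g_j^{(n)}(X)-\psi_j(V)\big)^2=1-2\,\mathbb E\big[g_j^{(n)}(X)\bar\psi_j(X)\big]+\mathbb E\psi_j(V)^2.$$
The same identity holds for $Z_j$, because $Z$ and $V$ are conditionally independent given $X$. The middle term converges, by convergence in law and uniform integrability. For large $n$, the model
$$f=\Lambda^{1/2}g^{(n)}\circ T,\qquad p(z,a)=\Lambda^{1/2}\psi\big(TF(f^{-1}(z),a)\big)$$
therefore has the required errors. ∎

Now let $\varepsilon$ satisfy (3). After permuting output coordinates, we may assume it is sorted. Take $g$ from Theorem 2 with $n=D$. Given $V$, the variables $X_1,\dots,X_D$ are independent Gaussians with variances $r_1,\dots,r_D$. For such a vector, the Gaussian Poincaré inequality states that $\operatorname{Var}h\le\sum_ir_i\,\mathbb E(\partial_ih)^2$ (Bakry et al., 2014). Averaging over $V$ gives
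$$\mathbb E\operatorname{Var}(Z_j\mid V)\le\|g_j\|_r^2\le7\cdot10^{13}\varepsilon_j. \tag{17}$$
Lemma 4 with small $\delta$ completes the proof. When $D=d=1$, the linear encoder is the required diffeomorphism. ∎

### C.2 Proof of Corollary 1

The sequence $\omega$ is nonincreasing. Put $\omega_{D+1}=0$ and $\varepsilon_j^*=\omega_j/v_j$. Since $\widehat S\ge S$, we have $\prod_{j\le k}\varepsilon_j^*\ge\prod_{j\le k}r_j$. Equality holds whenever $\omega_k>\omega_{k+1}$, because the majorant touches $S$ at its corners and endpoints.

*Upper bound.* We check that $\varepsilon^*$ is sorted. Let $k<D$. If $\omega_k=\omega_{k+1}$, then $v_k\ge v_{k+1}$ gives $\varepsilon_k^*\le\varepsilon_{k+1}^*$. Otherwise $\widehat S_k=S_k$, which implies $\varepsilon_k^*\le r_k\le r_{k+1}\le\varepsilon_{k+1}^*$. Thus $\varepsilon^*$ satisfies (3), and Theorem 1 gives $\mathcal L^*\le C\Psi$.

*Lower bound.* Let $\varepsilon$ satisfy (3). The inequality $u\ge1+\log u$ and summation by parts give
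$$\sum_jv_j\varepsilon_j=\sum_j\omega_j\frac{\varepsilon_j}{\varepsilon_j^*}\ge\Psi+\sum_{k=1}^D(\omega_k-\omega_{k+1})\sum_{j\le k}\log\frac{\varepsilon_j}{\varepsilon_j^*}\ge\Psi. \tag{18}$$
For the last step, whenever the coefficient is nonzero we have $\prod_{j\le k}\varepsilon_j^*=\prod_{j\le k}r_j\le\prod_{j\le k}\varepsilon_j$. Equality throughout (18) forces $\varepsilon=\varepsilon^*$. ∎

### C.3 Proof of Corollary 2

Let $H$ be the distribution function of a log-concave law of variance one. The function $\iota_H=H'\circ H^{-1}$ is concave on $(0,1)$, and $1/12\le\iota_H(1/2)^2\le1/2$ (Bobkov, 1999). Consequently,
$$\min\{u,1-u\}/\sqrt3\le\iota_H(u)\le\sqrt2.$$

The right inequality shows that each standardized target coordinate has entropy at least $-\frac12\log2$. Hence (8) holds with $4\pi e\,E_Z(\theta)$ in place of $E_Z(\theta)$. Since $4\pi e<35$, the proof in Appendix A shows that $35\,\varepsilon(f,p)$ satisfies (3). Inequality (18) gives the lower bound.

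The left inequality shows that $H^{-1}\circ\sigma$ is $\sqrt3$-Lipschitz. Use these maps in place of $\Phi^{-1}\circ\sigma$ in Appendix B.3. The energy bounds grow by a factor of at most three. The measurable construction in Lemma 4 applies unchanged to the new target law, which gives the upper bound. ∎

## D Target Selection and Planning Geometry

### D.1 Proof of Theorem 3

Every linear encoder with target $\Lambda$ has the form $\Lambda^{1/2}OT$ with $O$ orthogonal. Its optimal loss is $\sum_{i,j}v_jr_iO_{ji}^2$. The matrix $(O_{ji}^2)$ is doubly stochastic, so this loss is at least $\sum_jv_jr_j$, with equality at $O=I$.

*Small mismatch.* If $\chi\le1$, then $S$ is concave, so $\omega_j=v_jr_j$ and $\varepsilon^*=r$. By (18), the encoder $\Lambda^{1/2}T$ is optimal, and every minimizer has error vector $r$. The conclusion follows from (9).

*Large mismatch.* Choose $i<j$ with $v_jr_j\ge6v_ir_i$, and relabel these indices as $1,2$. We leave the other coordinates unchanged.

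Write $\partial_k^*=x_k-\partial_k$. For $\psi\in C_c^\infty(\mathbb R^2)$, the vector field $\zeta=(\partial_2^*\psi,-\partial_1^*\psi)$ satisfies $\partial_1^*\zeta_1+\partial_2^*\zeta_2=0$. Its flow $g^t$ therefore consists of diffeomorphisms preserving $\gamma_2$. Moreover, $g^t(x)=x+t\zeta(x)+O(t^2)$ uniformly, and $g^t$ tends to the identity in $C^1$.

Let $\mathsf M$ be the bounded self-adjoint operator with $\mathsf Mh_\alpha=\mu_\alpha(r)h_\alpha$. By (6) and (7), the encoder $\Lambda^{1/2}g^t\circ T$ attains the error $\langle g_k^t,\mathsf Mg_k^t\rangle$ in coordinate $k$. Since $\|g_k^t\|_{L^2}=1$ and $(\mathsf M-r_k)x_k=0$,
$$\langle g_k^t,\mathsf Mg_k^t\rangle-r_k=\big\langle g_k^t-x_k,(\mathsf M-r_k)(g_k^t-x_k)\big\rangle.$$
The loss therefore changes by $t^2\mathcal Q(\zeta)+O(t^3)$, where
$$\mathcal Q(\zeta)=\sum_{k=1}^2v_k\langle\zeta_k,(\mathsf M-r_k)\zeta_k\rangle.$$

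The form $\mathcal Q$ is continuous on $L^2(\gamma_2)$. For $m\ge2$, smooth cutoffs of $\psi=h_{m-1}(x_1)$ give fields converging in $L^2(\gamma_2)$ to
$$\zeta^{(m)}=\big(h_{m-1}(x_1)\,x_2,\ -\sqrt m\,h_m(x_1)\big).$$
It suffices to find $m$ with $\mathcal Q(\zeta^{(m)})<0$. Put $\kappa=v_1/v_2\ge1$ and $\varrho=r_2/r_1\ge6\kappa$. Since $\mu_\alpha(r)\le\sum_k\alpha_kr_k$,
$$\mathcal Q(\zeta^{(m)})\le v_1\big((m-2)r_1+r_2\big)+mv_2(mr_1-r_2)=v_2r_1\big[m^2-(\varrho-\kappa)m+\kappa(\varrho-2)\big].$$
Let $m$ be an integer nearest to $(\varrho-\kappa)/2\ge5/2$. The bracket is then at most
$$\tfrac14\big[1-8\kappa-\kappa^2-\varrho(\varrho-6\kappa)\big]<0.\qquad∎$$

### D.2 Proof of Theorem 4

It suffices to prove $\operatorname{Err}_I\to1/4$ along every sequence with $c\to\infty$, arbitrary admissible $\eta$, and loss within a factor $1+o(1)$ of the infimum. In (4),
$$r_1=r_2=\frac{\eta}{sc}<\frac1c,\qquad r_3=\dots=r_d=cr_1.$$

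*1. A folded competitor.* Take $\Lambda=\frac d{c+d-1}\operatorname{diag}(c,1,\dots,1)$ and $Z_1=X_1$. Apply Theorem 2 to the remaining coordinates, with every requested error equal to the geometric mean
$$(r_2\cdots r_d)^{1/(d-1)}=r_1c^{1-1/(d-1)}.$$
By (17) and Lemma 4,
$$\inf_{\Lambda\in\mathcal T_{d,c}}\mathcal L^*(\Lambda)\le\frac{d\,r_1}{c+d-1}\Big(c+C(d-1)c^{1-1/(d-1)}\Big)=(1+o(1))\,d\,r_1.$$

*2. Concentration of the target.* Consider the given models, with coordinates ordered so that $v_1\ge\dots\ge v_d$. Theorem 1 gives $\varepsilon_j\ge r_1$ for every $j$. Since $\sum_jv_j=d$, step 1 implies
$$\sum_jv_j(\varepsilon_j/r_1-1)\longrightarrow0, \tag{19}$$
and every term is nonnegative. As $v_1\ge1$, we get $\varepsilon_1/r_1\to1$.

Suppose that $v_2$ stays bounded away from zero along a subsequence. Then $\varepsilon_2/r_1\to1$ along it. Inequality (3) gives $\varepsilon_1\varepsilon_2\varepsilon_3\ge cr_1^3$, so $\varepsilon_3/r_1\ge(1-o(1))c$. Since $v_3\ge v_1/c\ge1/c$, the third term of (19) is at least $1-o(1)$. This is a contradiction. Hence $v_1\to d$ and $v_j\to0$ for $j\ge2$.

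*3. The surviving coordinate.* For $c\ge2$, every nonconstant Hermite polynomial other than $X_1$ and $X_2$ has
$$\mu_\alpha(r)\ge\min\{cr_1,\ 2r_1-r_1^2\}\ge\tfrac32r_1.$$
Let $Z_1=f_1(x')/\sqrt{v_1}$. By (6), (7) and $\varepsilon_1/r_1\to1$, there are unit vectors $b$ in the span of the first two coordinate directions with $\|Z_1-\langle b,X\rangle\|_{L^2}\to0$. The total loss tends to zero, and so does $\operatorname{Var}\langle b,X-V\rangle=r_1$. Writing $Y=Tx_g$ and letting $\mathbf e_1$ be the first latent basis vector, we obtain, with remainders in $L^2$,
$$p(f(x),a)=\sqrt d\,\langle b,V\rangle\,\mathbf e_1+o(1),\qquad f(x_g)=\sqrt d\,\langle b,Y\rangle\,\mathbf e_1+o(1).$$

*4. Ranking.* Let $V^{(k)}=TF(x,a_k)$ for the two candidates. Each pair $(x,a_k)$ has the training law, so step 3 applies to both. Let $b'$ be a unit vector orthogonal to $b$ in the same plane, and put
$$\Delta_b=\langle b,V^{(1)}-Y\rangle^2-\langle b,V^{(2)}-Y\rangle^2.$$
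Then, with remainders tending to zero in probability,
$$\frac{J_z(a_1)-J_z(a_2)}{d}=\Delta_b+o(1),\qquad \frac{J_I(a_1)-J_I(a_2)}{sc}=\Delta_b+\Delta_{b'}+o(1).$$

The system (4) is isotropic on this plane, so $\Delta_b$ and $\Delta_{b'}$ are independent and identically distributed. Their common law converges as $r_1\to0$. The limit is symmetric, by exchanging the candidates. It is atomless, since it is the law of a nonzero quadratic form in a nondegenerate Gaussian vector.

In the limit, the rankings disagree exactly when $\Delta_{b'}$ has the opposite sign to $\Delta_b$ and the larger absolute value. These two events are independent, and each has probability $1/2$. ∎

### D.3 Proof of Theorem 5

*Sufficiency.* Assume (5), and put $\beta=(\tau\prod_jr_j)^{1/d}$. The arithmetic–geometric mean inequality and (3) give
$$\mathcal L(f,p)\ge d\Big(\det\Lambda\prod_j\varepsilon_j(f,p)\Big)^{1/d}\ge d\beta.$$
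The target $v_j=\beta/r_j$ has determinant $\tau$, and its best linear encoder attains $d\beta$. Every minimizer therefore has $\prod_j\varepsilon_j=\prod_jr_j$ and $v_j\varepsilon_j=\beta$ for all $j$. By (9), it is linear, predicts the conditional mean, and satisfies $AWA^\top=\beta I$. Thus $A^\top A=\beta W^{-1}$, and $J_z=\beta J_{W^{-1}}$ almost surely.

*Necessity of the metric.* Suppose that $\mathcal T$ is $Q$-aligned. Change state coordinates so that $W=I$. Fix $\Sigma\succ I$, let $A$ be an aligned minimizer, and put $L=\Sigma^{1/2}A^\top A\Sigma^{1/2}$.

For every orthogonal $O$, the encoder $A\Sigma^{1/2}O\Sigma^{-1/2}$ has the same target and attains the loss $\operatorname{tr}(O^\top LO\Sigma^{-1})$. Stationarity at $O=I$ shows that $L$ commutes with $\Sigma$. Hence $Q$ commutes with every $\Sigma\succ I$, so it is scalar. In the original coordinates, $Q\propto W^{-1}$.

*Necessity of the determinant.* For $r\in(0,1)^d$, not necessarily sorted, define
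$$\phi(r)=\inf_{\Lambda\in\mathcal T}\sum_iv_ir_i.$$
By permutation invariance, this is the best linear loss when $\Sigma=\operatorname{diag}(1/r_i)$. An aligned minimizer has $A^\top A=\beta I$ for some $\beta>0$. Its loss is $d\beta$, and its target has eigenvalues $\beta/r_i$. Therefore $\phi(r)>0$ and
$$\frac{\phi(r)}d\operatorname{diag}(1/r_1,\dots,1/r_d)\in\mathcal T. \tag{20}$$
Using this target at another spectrum $r'$ gives $\phi(r')\le\phi(r)\cdot\frac1d\sum_ir_i'/r_i$.

For $u\in(-\infty,0)^d$, put $\Theta(u)=\log\phi(e^{u_1},\dots,e^{u_d})-\frac1d\sum_iu_i$. The last inequality becomes
$$\Theta(u')-\Theta(u)\le\log\Big(\frac1d\sum_ie^{u_i'-u_i}\Big)-\frac1d\sum_i(u_i'-u_i)=O(\|u'-u\|^2).$$
The same bound holds with $u$ and $u'$ exchanged. Thus $\Theta$ has zero derivative everywhere and is constant. Hence $\phi(r)=d(\tau\prod_ir_i)^{1/d}$ for some $\tau>0$.

As $r$ varies, the targets in (20) are exactly those of determinant $\tau$. This is the first inclusion in (5). For the second, take any $\Lambda\in\mathcal T$ and set $r_i=t/v_i$ with $t>0$ small. Then
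$$d\,t\ge\phi(r)=d\,t\,(\tau/\det\Lambda)^{1/d},$$
so $\det\Lambda\ge\tau$. ∎
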